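\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\widehat G}

\title{Fan-out--Rank--Exposure Tradeoffs on Random Text\\
\large MCFG locking at and below the birthday bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuriyama determined the smallest samples from which a fixed-observation MCFG
learner reconstructs the slot language $X_{k,r}$, which has $k^r$ words.  We
determine how many uniformly random examples the same learner needs.  Under the
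slot observer, with fixed fan-out $f\ge2$ and rule rank at most $b\in[2,r]$,
the answer is
\[
 \Theta\Bigl(\sqrt{k^r/b^{\lfloor f/2\rfloor-1}}\Bigr).
\]
Thus two units of fan-out save a factor $\sqrt b$ in data, although neither
resource affects the minimum sample.  A constant factor below the threshold,
the hypothesis covers an exponentially small part of the target.  Refining the
observer to $\kappa$ equal index classes leaves the order of the threshold
unchanged if $\kappa^2<k$, and otherwise turns locking into coupon collecting.

Linear fan-out beats the birthday bound $k^{r/2}$ exponentially.  For
unrestricted fan-out we compute the exact exponent for every $k$.  The binary
family locks after $(32/3)^{r/9}$ examples, up to a polynomial factor, and
derivations that combine nine examples are optimal.
\end{abstract}

\section{Introduction}

A characteristic sample measures what a learner can do with a helpful teacher.
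Kuriyama \cite{Kuriyama} computes this cost for an occurrence learner of
multiple context-free grammars (MCFGs) on a family $X_{k,r}$ with $r$
independent slots and $k$ indices per slot.  The cost is $1+r(k-1)$ words under
the slot observer and $k^r$ words under the index observer.  He also shows that
fan-out decides whether certain small samples lock, because exchanges must be
placed on disjoint supports.  A teacher can avoid those samples, so the minimum
cost does not depend on fan-out.  We remove the teacher and ask:
\[
 \boxed{\text{How many random examples are needed, and how many does fan-out save?}}
\]

The natural benchmark is the birthday bound.  After
$O(k^{r/2}\sqrt{\log r})$ draws, every single-slot exchange is witnessed by two
examples, and the learner locks.  But the learner can also exchange many slots
at once, nest exchanges, and reuse examples.  The problem is to measure what all
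these derivations achieve together.

Our first result is a law for the locking time $\tau$ at fan-out $f$ and rank
$b$ (Theorem~\ref{thm:law}).  Under the slot observer, uniformly in
$2\le f\le r$ and $b\ge2$,
\[
 \tau=k^{r/2}\,\min\{b,r/f\}^{-(\lfloor f/2\rfloor-1)/2}\,e^{O(f)}.
\]
For fixed $f$ this is tight up to a constant factor.  The same theorem locates
the point at which observer refinement begins to cost random data.  Our second
result (Theorem~\ref{thm:exponent}) settles unrestricted fan-out:
\[
 \tau=k^{\alpha_kr}r^{O(1)},\qquad
 \alpha_k=\min_{t\in\mathbb Z_{\ge0}}
 \frac{t+1-\log_k\bigl(1+t(1-1/k)\bigr)}{2t+1}<\frac12 .
\]
In both cases the lower bound is the main work, since it must cover derivations
of any depth in which examples recur arbitrarily often.

\subsection*{Relation to prior work and scope}

Learning by substitution in shared contexts was developed by Clark and Eyraud
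\cite{ClarkEyraud} and extended to tuples by Yoshinaka \cite{Yoshinaka}.
Finite observers and rank caps for MCFG learners are studied in
\cite{KuriyamaMCFG}.  From \cite{Kuriyama} we take the family, the learner, and
two ideas: generated words lie in the affine span of the sample, and fan-out
limits the number of runs of a child among its siblings.  That paper does not
consider random samples.

Clark \cite{Clark} and Shibata and Yoshinaka \cite{ShibataYoshinaka} give
probabilistic guarantees for learners that use frequencies.  The closest
threshold result we know is that of Chang et al.\ \cite{Chang}.  They find the
data exponent for substitution closure in a labelled task with three tokens and
a growing alphabet.  Here the length grows, so that depth, rank and fan-out
matter.

There is also an analogy with Gromov's random groups, which collapse above
density $1/2$ by the birthday argument.  Ollivier \cite{Ollivier} treats the
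subcritical side by exposing the relators of a diagram one at a time, and we
follow that general method.  Duchin et al.\ \cite{Duchin} obtain collapse
somewhat below the birthday size.  None of their theorems is used here.  As in
\cite{Kuriyama}, our lower bounds concern a specified reconstruction operator
and are not information-theoretic.

\section{Reconstruction setting and exchange trees}

\subsection{The family, the learner, and random text}

Fix $k\ge2$; all constants may depend on $k$.  We write \emph{whp} for ``with
probability tending to one as $r\to\infty$''.  The language $X_{k,r}$ consists
of the words
\[
 \mathtt a_{1,x_1}\cdots\mathtt a_{r,x_r}\,
 \mathtt b_{1,x_1}\cdots\mathtt b_{r,x_r},\qquad x\in[k]^r,
\]
which we identify with their index vectors.  The positions are
$A_1<\dots<A_r<B_1<\dots<B_r$, and \emph{slot} $j$ occupies $A_j$ and $B_j$.
A \emph{support} is a nonempty set $P$ of positions.  Its \emph{fan-out} is the
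number of its maximal intervals, and $x[P]$ is the tuple that $x$ spells on
them.  Since each terminal determines its position, $x[P]$ determines $P$.  Put
\[
 C(P):=\{j:A_j,B_j\in P\},\qquad
 \widehat S:=\{A_j,B_j:j\in S\}\quad(S\subseteq[r]).
\]

Let $h$ be an \emph{observer}, that is, a morphism into a finite monoid.  Let
$2\le f\le r$ and $2\le b\le\infty$.  For $K\subseteq X_{k,r}$, the hypothesis
$\G^{f,b}_h(K)$ has a state for each tuple $x[P]$ with $x\in K$ and $P$ of
fan-out at most $f$.  Its rules between these states are:
\begin{enumerate}[label=(M\arabic*)]
\item a start rule for each word of $K$, and a constant rule by which each
state yields its own tuple;
\item for $x\in K$ and disjoint $P_1,\dots,P_d\subseteq P$ with $d\le b$, a
composition rule with parent $x[P]$ and children $x[P_1],\dots,x[P_d]$, which
keeps the remaining letters of $x[P]$;
\item a unary rule $v[P]\to w[P]$ whenever $v,w\in K$ agree outside $P$ and the
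two tuples have the same componentwise $h$-values.
\end{enumerate}
For $b=\infty$ this is the learner of \cite{Kuriyama}, in the trace form of its
Section~5.6.  No support has fan-out above $r$, so $f=r$ imposes no
restriction.

For a divisor $\kappa$ of $k$, split $[k]$ into $\kappa$ classes of equal size.
The observer $h_\kappa$ replaces each terminal by its position and the class of
its index, and sends strings longer than $2r$ to a zero.  Thus $h_1$ is the slot
observer and $h_k$ is the index observer.  The vector of classes of a word is
its \emph{cell}.  The number $\kappa^r$ of cells is the transition
fragmentation of \cite{Kuriyama}.

Let $z_1,z_2,\dots$ be independent uniform words of $X_{k,r}$, and put
$K_n=\{z_1,\dots,z_n\}$.  The \emph{locking time} is
\[
 \tau_h(f,b):=\min\{n:L(\G_h^{f,b}(K_n))=X_{k,r}\}.
\]
The hypothesis grows with the sample and stays inside $X_{k,r}$ by
Lemma~\ref{lem:trees} below.  So this is the first time at which the sample is
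characteristic.

\subsection{Exchange trees}

\begin{definition}[Exchange tree]
An \emph{exchange tree} is a finite rooted tree with the following data.  The
root $o$ has mask $C_o=[r]$ and a label $w_o\in[n]$.  Every other node $e$, with
parent $e^-$, has a nonempty mask $C_e\subseteq C_{e^-}$ and labels
$v_e,w_e\in[n]$.  Siblings have disjoint masks, and
\[
 \textup{(E1)}\ \ z_{v_e}=z_{w_{e^-}}\text{ on }C_e,
 \qquad
 \textup{(E2)}\ \ z_{v_e}=z_{w_e}\text{ off }C_e .
\]
The \emph{output} agrees at slot $j$ with $z_{w_e}$, where $e$ is the deepest
node whose mask contains $j$.
\end{definition}

Let $\Phi(x)\in\{0,1\}^{[r]\times[k]}$ be the indicator of
$\{(j,x_j):j\in[r]\}$.  Telescoping along the nodes that contain a given slot
shows that the output $x$ satisfies
\begin{equation}\label{eq:affine}
 \Phi(x)=\Phi(z_{w_o})+\sum_{e\ne o}\bigl(\Phi(z_{w_e})-\Phi(z_{v_e})\bigr).
\end{equation}
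This is the affine invariant of \cite[Section~5.2]{Kuriyama}.

A \emph{schedule} is a rooted tree of supports of fan-out at most $f$.  Its root
is the set of all positions, and the children of a node are at most $b$ disjoint
subsets of it.  A family of nonempty slot sets is \emph{schedulable} if all its
members have the form $C(P)$ for nodes $P$ of one schedule.

\begin{lemma}[Derivations give exchange trees]\label{lem:trees}
Every word generated by $\G_h^{f,b}(K_n)$ is the output of an exchange tree
whose masks form a schedulable family.
\end{lemma}

\begin{proof}
The supports in a derivation form a schedule.  Two target words agree outside
$P$ exactly when they agree on all slots outside $C(P)$.  Unary steps with
$C(P)=\varnothing$ are therefore loops, and we omit them.  Label the root by the
starting example.  For every remaining unary step create a node with mask
$C(P)$, labelled by the two witnesses.  Its parent is the nearest unary step
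above it, or the root.  Then (E2) holds, and (E1) holds because composition
passes restrictions of a tuple to its children.  The two letters of slot $j$
change only together, at nodes whose masks contain $j$.  Hence the derived word
is the output.
\end{proof}

The nonroot nodes with a given mask form a path, called its \emph{block}.  A
tree is \emph{reduced} if $z_{v_e}\ne z_{w_e}$ and $v_e\ne w_{e^-}$ for all
$e\ne o$, and no label occurs twice in a block.

\begin{lemma}[Reduction]\label{lem:reduce}
Every exchange tree has the same output as a reduced tree whose nonroot masks
are among its own nonroot masks.
\end{lemma}

\begin{proof}
If $v_e=w_{e^-}$, delete $e$, give its children to $e^-$, and replace $w_{e^-}$
by $w_e$.  The word at $e^-$ changes only on $C_e$, so (E1), (E2) and the output
are preserved.

Next, a block $e_1,\dots,e_s$ with mask $M$ passes through the strings
$y_0=z_{v_{e_1}}|_M$ and $y_i=z_{w_{e_i}}|_M$.  If $y_i=y_j$ with $i<j$, cut out
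$e_{i+1},\dots,e_j$.  Both operations remove nodes, and a tree to which neither
applies is reduced.
\end{proof}

\subsection{Standard tools}

\begin{enumerate}[label=(T\arabic*)]
\item An affine space of dimension $d$ contains at most $2^d$ zero--one vectors,
since $d$ coordinates determine its points (cf.\ \cite{Odlyzko}).  By
\eqref{eq:affine}, the trees with label set $J$ have at most $2^{|J|-1}$
outputs altogether.
\item Janson's inequality \cite[Theorem~2.18]{JLR}.  Let $R$ contain each
element of a finite set independently, and let $(U_i)$ be a family of subsets.
Put $\mu=\sum_i\Pr(U_i\subseteq R)$ and
$\bar\Delta=\sum\Pr(U_i\cup U_j\subseteq R)$, summed over ordered pairs with
$U_i\cap U_j\ne\varnothing$, including $i=j$.  Then $R$ contains no $U_i$ with
probability at most $\exp(-\mu^2/\bar\Delta)$.
\item Let $m$ be fixed, $n\to\infty$ and $n\le k^r$.  Whp $K_n$ contains $m$
independent \emph{batches}, each including every word independently with
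probability $\pi=n/(4mk^r)$.  To see this, take $m$ consecutive segments of the
text with independent Poisson lengths of mean $n/(2m)$, and thin them.
\end{enumerate}
We write $V(d)$ for the size of a Hamming ball of radius $d$ in $[k]^r$.  For
every $\eps>0$, we have $V(\delta r)\le e^{\eps r}$ if $\delta$ is small enough.

\section{The fan-out--rank--exposure law}

Throughout this section put
\[
 g:=\lfloor f/2\rfloor,\qquad \beta:=\min\{b,r/f\},\qquad
 n^*:=k^{r/2}\beta^{-(g-1)/2}.
\]
Given the word at its parent, two fresh examples satisfy (E1) and (E2) at a
node with probability $k^{-r}$, whatever the mask.  We shall see that each
further mask can be scheduled in about $\beta^{g-1}$ ways.  These quantities
balance when $n^2k^{-r}\beta^{g-1}=1$, that is, at $n=n^*$.

\subsection{Counting schedulable families}

\begin{lemma}[Schedule count]\label{lem:schedules}
For every $\delta\in(0,1)$ there is $c_1\ge3$ such that, for all $r,f,b,p$, at
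most $e^{\delta r}(c_1^f\beta^{g-1})^p$ schedulable families have $p$ members.
\end{lemma}

\begin{proof}
Let $p\ge1$.  Choose a schedule node for each member, and add the root and all
lowest common ancestors.  The induced tree has at most $2p$ nodes, at most $p$
leaves, and at most $b$ children per node.

Suppose $P$ has $a$ maximal intervals in the $A$-half and $a'$ in the $B$-half.
Then $a+a'\le f+1$, and $a+a'\le f$ unless $A_r,B_1\in P$.  In particular
$C(P)$ has at most $2f$ maximal intervals.  Enclose each of these in a pair of
brackets, with ancestors outside descendants.  This gives $l\le4fp$ properly
nested pairs.  There are at most $4^l$ bracket words, and at most
$\binom{r+2l}{2l}\le e^{\delta r}(2/\delta)^{2l}$ ways to place one among the
slots.

It remains to say, from the root downwards, which pairs belong to the same
node.  At a node with $d\ge1$ children, list the children's pairs from left to
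right and colour each by its child.  Siblings are disjoint in each half, so a
child's colour has at most $\min\{a,a'\}$ runs.  This is at most $g$, except for
at most one child, where it is at most $g+1$.  (Compare
\cite[Section~6.2]{Kuriyama}.)

Mark each pair as continuing a run, starting a new colour, or returning to an
old colour.  There are at most $3^l$ markings in all.  At the given node the
number $u$ of returns satisfies $u\le(g-1)(d-1)+g$ and $u\le r$.  The returns
can be coloured in at most
\[
 d^u\le\beta^{(g-1)(d-1)}d^g\max\{1,d/\beta\}^r
 \le\beta^{(g-1)(d-1)}e^{2fd}
\]
ways.  For the last step, note that $d>\beta$ forces $\beta=r/f$, and then
$(d/\beta)^r\le e^{fd}$.  Over the internal nodes, $\sum d\le2p$ and
$\sum(d-1)\le p$.  Multiply these bounds, allow $4^p$ choices for the nodes that
are members, and sum over $l$.
\end{proof}

\subsection{Below the threshold}

Fix $\delta\in(0,1/4)$ and put $\ell=\lceil\delta r\rceil$.  Call a family
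\emph{admissible} if it arises from a schedulable one by choosing a slot,
complementing all members that contain it, and discarding the empty set.
Admissible families are laminar and closed under taking subfamilies.  The number
with $p$ members is at most $r$ times the bound of Lemma~\ref{lem:schedules}.

\begin{lemma}[Untouched slots]\label{lem:reroot}
Every generated word is within Hamming distance $2\ell$ of the output of a
reduced tree whose nonroot masks form an admissible family and avoid some set
$Q$ of $\ell$ slots.
\end{lemma}

\begin{proof}
Take the tree of Lemma~\ref{lem:trees} and a deepest node $c$ with
$|C_c|\ge\ell$.  Its children have masks smaller than $\ell$.  Hence some
$Q'\subseteq C_c$ with $\ell\le|Q'|<2\ell$ is a union of child masks and of
slots in no child mask.  Delete those children and their descendants.  The
output changes only on $Q'$.  Now the masks on the path from $o$ to $c$ contain
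$Q'$, and all other masks avoid it.

Regard $v_e$ as a label of the edge $e^-e$, and reroot the tree at $c$.  When
this edge is reversed, give its new lower end $e^-$ the mask
$[r]\setminus C_e$.  Reversal interchanges (E1) and (E2), and every slot keeps
its deepest node.  Delete nodes with empty masks, apply
Lemma~\ref{lem:reduce}, and choose $Q\subseteq Q'$.
\end{proof}

\emph{Scan} a tree as follows.  Begin with the root.  Take the blocks by
decreasing mask size, breaking ties by a fixed order on sets.  Read each block
from the top, and read $v_e$ before $w_e$.  A label is \emph{new} at its first
occurrence and \emph{old} afterwards.  A nonroot node is \emph{productive} if it
has a new label.  The next estimate says that only productive nodes need to be
paid for, however often their examples are reused.

\begin{proposition}[Cost of productive masks]\label{prop:count}
There is $c_2=c_2(\delta)\ge1$ with the following property for large $r$.  Let
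$|Q|=\ell$, and let $\F$ be a laminar family of $p$ nonempty sets avoiding $Q$.
Consider the reduced trees with at most $4r^3$ labels whose nonroot masks avoid
$Q$ and whose set of productive masks is $\F$.  Let $Z(Q,\F)$ be the number of
their outputs.  If
$\max\{n^2k^{-r},e^{-\delta r/10}\}\le\lambda\le1/(2c_2)$, then
\[
 \E Z(Q,\F)\le2n\,e^{\delta r}(c_2\lambda)^p .
\]
\end{proposition}

The proof is in Appendix~\ref{app:count}.

\begin{theorem}[Subcritical hypotheses are small]\label{thm:lower}
For every $\eps>0$ there is $\Gamma$ such that, for large $r$, all $h,f,b$, and
$1\le n\le\Gamma^{-f}n^*$,
\[
 \boxed{\E\,\bigl|L(\G^{f,b}_h(K_n))\bigr|\le e^{\eps r}n.}
\]
\end{theorem}

\begin{proof}
Take $\delta$ small in terms of $\eps$.  Put $\Lambda=c_1^f\beta^{g-1}$ and
$\lambda=1/(2c_2\Lambda)$.  Since $\Lambda\le(c_1r/f)^f$, there is $\gamma>0$
such that $\lambda\ge e^{-\delta r/10}$ whenever $f\le\gamma r$ and $r$ is
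large.  Choose $\Gamma$ with $\Gamma^2\ge2c_1c_2$ and $\Gamma^\gamma\ge k$.  For
$f>\gamma r$ the claim is vacuous.  Otherwise $n^2k^{-r}\le\lambda$, and
Proposition~\ref{prop:count} applies.

The first $s$ nodes of a reduced block have $2s$ distinct labels.  Conditions
(E1) and (E2) prescribe at least $(s-1)r$ of their coordinates in terms of
earlier ones.  For $s=r^2$, the probability that such a block exists for some
mask is thus at most $2^rn^{2s}k^{-(s-1)r}\le(2k)^r2^{-r^2}\le k^{-r}$.  This
event contributes at most $1$ to the expectation.  Outside it every reduced tree
has at most $4r^3$ labels, because a laminar family has fewer than $2r$ members.

Lemmas~\ref{lem:schedules} and~\ref{lem:reroot} now bound the expectation by
\[
 1+V(2\ell)\binom r\ell\sum_{p\ge0}re^{\delta r}\Lambda^p\cdot
 2ne^{\delta r}(c_2\lambda)^p
 =1+4r\,V(2\ell)\binom r\ell e^{2\delta r}n .
\]
This is at most $e^{\eps r}n$ when $\delta$ is small.
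\end{proof}

\subsection{Above the threshold}

\begin{theorem}[Supercritical samples lock]\label{thm:upper}
If $\kappa^2<k$, there is $\Gamma$ such that
$\tau_{h_\kappa}(f,b)\le\Gamma^fn^*$ whp, uniformly in $f$ and $b$.
\end{theorem}

\begin{proof}
Put $\omega=(\sqrt k/\kappa)^{1/3}>1$, and choose $\eps\in(0,1)$ with
$V(\eps r)\le\omega^r$.

\emph{A family of exchanges.}
We construct a family $\mathcal S$ of nonempty slot sets of size at most $g$
with two properties.  First, from any example, composition rules can expose the
supports $\widehat S$ of any disjoint members simultaneously.  Second, every set
$U$ of at least $\eps r$ slots contains at least
\[
 R:=(\eps/16)^g\,r\beta^{g-1}
\]
members.

If $\beta<8/\eps$, take the singletons, which are exposed by repeatedly
splitting slot intervals in two.  Otherwise put $L=g\lfloor\beta\rfloor$ and cut
$[r]$ into at most $2r/L$ intervals of length at most $L$, called windows.  Let
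$\mathcal S$ consist of the $g$-sets inside a window.  Binary splits expose the
windows.  One further rule, of rank at most $\lfloor\beta\rfloor\le b$, exposes
the chosen members in a window, each with fan-out at most $2g\le f$.  Windows
with fewer than $\eps L/4$ points of $U$ hold at most $\eps r/2$ of its points.
A window with $u\ge\eps L/4\ge g$ points contributes
$\binom ug\ge(u/g)(\eps\beta/8)^{g-1}$ members.  Summing proves the second
property.

\emph{Witnesses.}
Choose $\Gamma$ large.  Then choose $\gamma>0$ so that, for $f\le\gamma r$, both
$\Gamma^f$ and $\binom rg$ are at most $k^{r/8}$, and $\beta^g\le\omega^r$.
Assume $f\le\gamma r$, put $n=\lfloor\Gamma^fn^*\rfloor$, and take two batches
as in (T3).

Fix $x,y$ in one cell, and a set $U$ of at least $\eps r$ slots at all of which
they differ.  A \emph{witness} for $S\subseteq U$ is a pair of words that agree
off $S$ and restrict to $y$ and $x$ on $S$.  The members of $\mathcal S$ inside
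$U$ have at least $Rk^{r-g}$ witnesses in total, and each word lies in at most
$\binom rg$ of them.  In (T2) we therefore have $\bar\Delta\le2\mu$ and, by the
choice of $\Gamma$,
\[
 \mu\ge\pi^2Rk^{r-g}\ge\Gamma^{2f}\Bigl(\frac{\eps}{16k}\Bigr)^g\frac r{256}
 \ge2r\ln(3k^2).
\]
There are at most $(2k^2)^r$ triples $(x,y,U)$.  Whp the first batch contains
such a witness for every one of them.

\emph{Starting examples.}
Given $x$ and $y$ in one cell, greedily choose disjoint witnessed members of
$\mathcal S$ until fewer than $\eps r$ of the differing slots are uncovered.
Let $u$ equal $y$ on the chosen sets and $x$ elsewhere.  If $u$ is sampled, then
$x$ is generated.  Moreover $u$ is within distance $\eps r$ of $y$.  As $y$
ranges over the cell of $x$, we thus obtain at least $(k/\kappa)^r\omega^{-r}$
different words $u$.  The second batch misses all of them with probability at
most
\[
 \exp\bigl(-\pi(k/\kappa)^r\omega^{-r}\bigr)\le\exp(-\omega^r/8).
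\]
A union bound over $x$ finishes the case $f\le\gamma r$.

Finally, $n^*\ge k^{r/2}(r/f)^{-f/4}\ge1$.  After enlarging $\Gamma$ we have
$\Gamma^fn^*\ge k^{2r}$ for all $f>\gamma r$, and that many draws contain every
word whp.
\end{proof}

\subsection{The threshold and the observer transition}

\begin{theorem}[Random exposure law]\label{thm:law}
There is $\Gamma=\Gamma(k)$ such that the following hold whp, uniformly in
$2\le f\le r$ and $2\le b\le\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\kappa^2<k$, then
\[
 \boxed{\Gamma^{-f}n^*\le\tau_{h_\kappa}(f,b)\le\Gamma^fn^*.}
\]
\item If $\kappa^2\ge k$, then $\tau_{h_\kappa}(f,b)$ equals the first time at
which every cell has been sampled.  In particular it is
$(1+o(1))\,\kappa^rr\ln\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}, and from
Theorem~\ref{thm:lower} with $\eps=1/10$ and Markov's inequality.

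For (ii), derivations preserve cells, so every cell must be sampled.  By the
coupon collector's theorem this takes $(1+o(1))\kappa^rr\ln\kappa$ draws, far
more than $n=\lceil k^{r/2}\sqrt r\rceil$.  Each of the at most $rk^2$
single-slot exchanges has $k^{r-1}$ disjoint witnesses.  A batch in $K_n$ misses
all of them with probability $(1-\pi^2)^{k^{r-1}}\le e^{-r/(16k)}$.  So whp all
these exchanges are witnessed by time $n$.  From then on, every example
generates its whole cell.
\end{proof}

\begin{corollary}[What fan-out saves]\label{cor:fanout}
Under the slot observer with unbounded rank, the following hold whp.  For fixed
$f$,
\[
 \boxed{\tau=\Theta\bigl(k^{r/2}\,r^{-(\lfloor f/2\rfloor-1)/2}\bigr).}
\]
If $f=o(r)$, then $\tau=k^{r/2+o(r)}$.  If $f=\Omega(r)$, then
$\tau\le k^{r/2-\Omega(r)}$.
\end{corollary}

\begin{proof}
The first two claims are instances of Theorem~\ref{thm:law}(i).  Since $\tau$ is
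nonincreasing in $f$, for the last we may take $f=\lfloor\gamma r\rfloor$ with
$\Gamma\gamma^{1/4}<1$.  Then
$\Gamma^fn^*=O\bigl(k^{r/2}(\Gamma\gamma^{1/4})^f\bigr)$.
\end{proof}

\begin{corollary}[The context-free substitution learner]
The learner of Clark and Eyraud identifies
$\{\mathtt a_{1,x_1}\cdots\mathtt a_{r,x_r}:x\in[k]^r\}$ after
$\Theta(k^{r/2})$ uniform examples whp.
\end{corollary}

\begin{proof}
That learner splits observed factors in two and identifies factors that share a
context.  Replacing each interval $I$ by $\widehat I$ turns its derivations into
derivations of $\G^{2,2}_{h_1}$, which gives the lower bound.  For $f=b=2$, the
proof of Theorem~\ref{thm:upper} uses only binary splits and single-slot
exchanges, which gives the upper bound.
\end{proof}

\section{The exact exponent at unrestricted fan-out}

Put $\sigma=1-1/k$ and $\psi(t)=\log_k(1+\sigma t)-\frac12$.  With $t$ ranging
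over the nonnegative integers,
\[
 \alpha_k=\min_t\frac{t+1-\log_k(1+\sigma t)}{2t+1}
 =\frac12-\max_t\frac{\psi(t)}{2t+1}.
\]

\begin{lemma}[The optimal number of exchanges]\label{lem:alpha}
We have $1/3\le\alpha_k<1/2$, and the optimum is attained at some $t\ge3$.  It
is attained at $t=4$ for $k=2$ and at $t=5$ for $k=3$.
\end{lemma}

\begin{proof}
Since $\psi(t)\to\infty$ and $\psi(t)/t\to0$, the maximum exists and is
positive.  The inequalities
$1+\sigma t\le1+t\ln k\le3e^{-2/3}k^{t/3}\le k^{(t+2)/3}$ give
$\alpha_k\ge1/3$.  Next,
\[
 \psi(1)\le\psi(2)\le\log_k\sqrt2,\qquad
 \psi(2)-\psi(1)\ge\log_k\tfrac43,\qquad
 \psi(3)-\psi(2)\ge\log_k\tfrac54 .
\]
Hence $\psi(1)/3<\psi(2)/5<\psi(3)/7$, while $\psi(0)<0$.  As $\psi$ is concave,
the quotient is unimodal, and comparing neighbouring values gives the last
claim.
\end{proof}

\subsection{Reusing examples does not help}

Forget the masks and words of a reduced tree, keeping only its shape and its
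labels.  Let $J$ be its label set, and write $c\preceq e$ if $c$ is $e$ or an
ancestor of $e$.  A column $y\in[k]^J$ is \emph{consistent at $e$} if, for all
nonroot $c$,
\[
 y_{v_c}=y_{w_{c^-}}\ \text{ when }c\preceq e,
 \qquad y_{v_c}=y_{w_c}\ \text{ otherwise}.
\]
In an exchange tree, the column of the examples at slot $j$ is consistent at the
deepest node containing $j$.

\begin{lemma}[Column inequality]\label{lem:column}
Let $|J|=m$ and $t=\lfloor m/2\rfloor$.  A uniform column is consistent at some
node with probability at most
\[
 \boxed{k^{-t}(1+\sigma t).}
\]
\end{lemma}

\begin{proof}
Choose an inclusion-minimal set $\mathcal C$ of nonroot nodes whose pairs
$\{v_c,w_c\}$ cover $J\setminus\{w_o\}$, and put $s=|\mathcal C|$.  Then
$t\le s\le m-1\le2t$.  Each pair has a private endpoint, so the pairs form
vertex-disjoint stars.  If these have $s_1,s_2,\dots$ edges, then
$\sum(s_i+1)\le m$, and hence $\sum(s_i-1)\ge2s-m$.

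For $e\in\mathcal C\cup\{o\}$ define a graph $G_e$ on $J$.  Its edges are
$\{v_c,w_{c^-}\}$ for nonroot $c\preceq e$, and $\{v_c,w_c\}$ for
$c\in\mathcal C$ with $c\not\preceq e$.  Let $\operatorname{rk}(e)$ be $m$ minus
the number of components of $G_e$.

Suppose $y$ is consistent at some node.  The nodes with $y_{v_c}\ne y_{w_c}$ lie
on the path to that node.  Let $e$ be the deepest of them in $\mathcal C$, or
$o$ if there is none.  Then $y$ is constant on the components of $G_e$, and
$y_{v_e}\ne y_{w_e}$ if $e\ne o$.  Since $\operatorname{rk}(o)=s$, the
probability in question is at most
\begin{equation}\label{eq:column}
 k^{-s}+\sigma\sum_{e\in\mathcal C}k^{-\operatorname{rk}(e)} .
\end{equation}

The tree is reduced, so $G_e$ has no loops, and no vertex other than $w_e$ is
isolated.  If $d$ nodes $c\in\mathcal C$ satisfy $c\preceq e$, then $G_e$
contains all but at most $d$ star edges.  Summing over its components $W$ gives
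\[
 2\operatorname{rk}(e)-m=\sum_W(|W|-2)\ge\max\{0,\,2s-m-d\}-1 .
\]
By integrality, $\operatorname{rk}(e)\ge\max\{t,\,s-\lceil d/2\rceil\}$.

If $s=t$, this proves the lemma.  Otherwise write $s=t+1+u$ with $0\le u<t$, and
list $\mathcal C$ with ancestors first.  The first $2u$ nodes have $d\le2u$, and
so $\operatorname{rk}(e)\ge t+1$.  Thus \eqref{eq:column} is at most
\[
 k^{-t}\Bigl(\frac1k+\sigma\Bigl(\frac{2u}k+s-2u\Bigr)\Bigr)
 \le k^{-t}\Bigl(\frac1k+\sigma(t+1)\Bigr)=k^{-t}(1+\sigma t).\qedhere
\]
\end{proof}

\subsection{Stars attain the bound}

\begin{theorem}[Unrestricted locking exponent]\label{thm:exponent}
There is $a=a(k)$ such that, for every $b\ge2$, whp
\[
 \boxed{r^{-1}k^{\alpha_kr}\le\tau_{h_1}(r,b)\le r^ak^{\alpha_kr}.}
\]
The lower bound holds for every observer and every fan-out.  For $k=2$ we have
$k^{\alpha_kr}=(32/3)^{r/9}$.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_k$.

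\emph{Lower bound.}
Let $n=\lfloor k^{\alpha r}/r\rfloor$.  For trees with $m$ labels there are at
most $2^{k^m}$ possible sets of consistent columns.  By
Lemma~\ref{lem:column}, the expected number of $m$-sets that are label sets of
reduced trees is at most
\begin{equation}\label{eq:labelsets}
 2^{k^m}n^{2t+1}\bigl(k^{-t}(1+\sigma t)\bigr)^r,
 \qquad t=\lfloor m/2\rfloor .
\end{equation}
Since $\alpha<1/2$, there is a constant $m_0$ such that this tends to zero for
$m=m_0$ and $m=m_0+1$.  Deleting a leaf keeps a tree reduced and removes at most
two labels.  So whp every reduced tree has fewer than $m_0$ labels.

For each $m<m_0$, the definition of $\alpha$ bounds \eqref{eq:labelsets} by
$O(k^r/r)$.  By (T1) and Markov's inequality, whp only $o(k^r)$ words are
generated.

\emph{Upper bound.}
Let $t$ be optimal, put $m=2t+1$ and $n=\lfloor r^ak^{\alpha r}\rfloor$, and
take $m$ batches as in (T3).  It suffices to show that they fail to generate a
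given $x$ with probability $o(k^{-r})$.  By renaming indices in each slot,
assume $x=(1,\dots,1)$.

Let $\mathcal P$ be the set of columns $(u,v_1,\dots,v_t,w_1,\dots,w_t)$ of the
following two kinds:
\begin{itemize}
\item $u=1$, and $v_i=w_i$ for all $i$;
\item $u\ne1$, $(v_i,w_i)=(u,1)$ for one $i$, and $v_j=w_j$ for all $j\ne i$.
\end{itemize}
Then $|\mathcal P|=k^t(1+\sigma t)=k^{(1-\alpha)m}$.  Suppose that $m$ examples
have all their columns in $\mathcal P$.  The sets $S_i$ on which the $i$th pair
differs are disjoint.  Starting from the first example, expose the nonempty
$\widehat S_i$ by binary compositions and apply the $i$th exchange on each.
This derives $x$.

Let $Y$ be uniform on $\mathcal P$, and let $H$ denote entropy to base $k$.  We
claim that
\begin{equation}\label{eq:entropy}
 H(Y_I)\ge(1-\alpha)|I|\qquad\text{for every set $I$ of coordinates.}
\end{equation}
The difference of the two sides is submodular, so the union of its minimizers is
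a minimizer.  That union is invariant under permuting the $t$ pairs.  It is
therefore enough to check unions of the three groups $u$, $\mathbf v$ and
$\mathbf w$.

Equality holds for the empty set and the full set.  The case
$(\mathbf v,\mathbf w)$ follows because these coordinates determine $u$.  Given
$u$ and the special pair, if there is one, at least $t-1$ coordinates of
$\mathbf v$ are independent and uniform.  By Lemma~\ref{lem:alpha},
$H(\mathbf v\mid u)\ge t-1\ge(1-\alpha)t$, and likewise for $\mathbf w$.  All
remaining cases thus follow once $H(u)\ge2/3$.

With $\theta=1/(1+\sigma t)$, the law of $u$ gives mass $\theta$ to $1$ and
$t\theta/k$ to each other index.  Concavity gives
$H(u)\ge\min\{t,k\}\theta$.  This is at least $3/4$ if $t\le k$, and equals
$2/3$ for $k=2$ and $9/13$ for $k=3$.  If $t>k\ge4$, every mass is at most
$1/(k-1)$, so $H(u)\ge\log_k(k-1)>2/3$.  This proves \eqref{eq:entropy}.

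Fix a sequence of $r$ columns that uses the members of $\mathcal P$ as evenly as
possible.  Let $\Omega$ be its orbit under permutations of the slots, viewed as
a set of $m$-tuples of words, and let $\Omega_I$ be its projection to $I$.  All
fibres of this projection have the same size.  By Stirling's formula,
$|\Omega_I|\ge k^{rH(Y_I)}r^{-O(1)}$.  Apply (T2) to the tuples of $\Omega$,
requiring the $i$th word to lie in the $i$th batch.  Group pairs of tuples by
the set $I$ on which they coincide.  Then \eqref{eq:entropy} gives
\[
 \frac{\bar\Delta}{\mu^2}\le\sum_{I\ne\varnothing}
 \frac1{|\Omega_I|\,\pi^{|I|}}\le r^{O(1)-a}.
\]
For large $a$ the failure probability is at most $e^{-r^2}$.
\end{proof}

\section{Discussion and interpretation}

For the binary family with unbounded rank, the results read as follows.
\[
\begin{array}{l|c|c}
\text{observer and fan-out}&\text{minimum sample}&\text{random text}\\ \hline
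\text{index, any }f&2^r&\Theta(r2^r)\\
\text{slot, }f=2,3&r+1&\Theta(2^{r/2})\\
\text{slot, }f=4,5&r+1&\Theta(2^{r/2}/\sqrt r)\\
\text{slot, }f=6,7&r+1&\Theta(2^{r/2}/r)\\
\text{slot, unrestricted}&r+1&(32/3)^{r/9}r^{O(1)}
\end{array}
\]
The middle column is from \cite{Kuriyama}; its slot entries persist at every
fan-out by \eqref{eq:affine}.  In that paper, separated, nested and crossing
pairs of slots need fan-out two, three and four to be placed as siblings.  On
random text only the step to four changes the order of the threshold.  The gain
also needs growing rank: for fixed $f$ and $b$, the slot observer always
requires $\Theta(k^{r/2})$ examples.

The two cost measures also treat observers differently.  For $1<\kappa<\sqrt k$,
refinement raises the minimum sample from linear size to at least $\kappa^r$.
At fixed fan-out, it changes the random locking time by at most a constant
factor.

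We have not shown that $\tau/n^*$ converges for fixed $f$, and we have not
determined the exponent as a function of $\gamma$ when $f=\gamma r$.

\appendix

\section{Detailed count of exchange trees}\label{app:count}

We prove Proposition~\ref{prop:count}.  By (T1) it is enough to count label
sets.  We describe each by a record that omits the nonproductive nodes, bound
the probability of a record, and sum.  Put $\eta=\delta/100$, and note that
$n\le k^{r/2}$.  Consider a tree counted by $Z(Q,\F)$.  Let it have $s$
productive nodes, of which $s_M\ge1$ have mask $M\in\F$.

\subsection{Exceptional and regular nodes}

A productive node has \emph{type I} if both its labels are new, \emph{type II}
if only $w_e$ is new, and \emph{type III} if only $v_e$ is new.  The
\emph{fingerprint} of a label $i$ is $z_i|_Q$.  By (E2), the two labels of a
node have the same fingerprint.  A productive node is \emph{exceptional} if its
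fingerprint occurs at an earlier node, possibly the root.  This includes all
nodes of types II and III.  Let $q$ be the number of exceptional nodes.

Call a nonroot node \emph{large} if $|C_e|>(r-\ell)/2$.  Large masks avoid $Q$
and so intersect pairwise.  Hence the large nodes form a path below the root and
are scanned first, in order.  Let $e$ be large of type II.  Let $e'$ be the last
node above it whose $w$-label is new, possibly the root, and let $e''$ be the
successor of $e'$ on the path.  There are two cases.
\begin{enumerate}[label=(\alph*)]
\item The label $v_{e''}$ is new.  Then $e''\ne e$, so $e''$ has type III.  We
call it the \emph{partner} of $e$.
\item The label $v_{e''}$ is old.  It differs from $w_{e'}$ because the tree is
reduced, so it was first met before $w_{e'}$.  In particular $e'\ne o$.  We say
that $e$ \emph{pins} $e'$.  By (E1),
\begin{equation}\label{eq:pin}
 z_{w_{e'}}=z_{v_{e''}}\quad\text{on }C_e .
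\end{equation}
\end{enumerate}
Since $w_e$ is new, different nodes $e$ give different nodes $e'$.

A productive node is \emph{regular} if it is not pinned and no exceptional node,
itself included, has its fingerprint.  Nonexceptional productive nodes have
distinct fingerprints, so at most $3q$ productive nodes are not regular.  Thus
at most $6q+1$ labels are not introduced by regular nodes.  Call these labels
\emph{irregular}.

For regular $e$, let $D_e\subseteq C_e$ be the least member of $\F$ that
contains all slots where $z_{v_e}$ and $z_{w_e}$ differ.  Order
$\F^+=\F\cup\{[r]\}$ as a tree by inclusion, and let $d_N$ be the number of
children of $N$.  Let $I_N$ consist of all irregular labels, together with the
labels of the regular nodes $e$ such that $D_e\subseteq N\subseteq C_e$.

\begin{lemma}[Available labels]\label{lem:available}
If $N$ is the least member of $\F^+$ containing $C_c$, then the labels of the
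node $c$ lie in $I_N$.
\end{lemma}

\begin{proof}
Suppose $c$ uses a label of a regular node $e$.  Only $v_e$ and $w_e$ have that
fingerprint, so $c$ uses both.  By (E2), $C_c$ contains the nonempty set on
which their words differ.  Hence $C_c$ and $C_e$ are comparable, and
$C_c\subseteq C_e$ because $c$ is not scanned before $e$.  It follows that
$D_e\subseteq N\subseteq C_e$.
\end{proof}

\subsection{Encoding the entries of blocks}

The \emph{entry} of $M\in\F$ is $z_{w_{e^-}}|_M$, where $e$ is the top node of
the block of $M$.

\begin{lemma}[Entry code]\label{lem:entry}
Given $I_N$, the entries of the children of $N$ have a code with at most
\[
 \eta^{-d_N}\exp\bigl(|I_N|\min\{\eta d_N,1\}\bigr)
\]
values.  The entry of each child $M$ is a function of the code and of the words
whose labels are met before the block of $M$.
\end{lemma}

\begin{proof}
If $\eta d_N\le1$, give the label $w_{e^-}$ for each child.  It lies in $I_N$ by
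Lemma~\ref{lem:available}, and $|I_N|\le\eta^{-1}e^{\eta|I_N|}$.

Otherwise let $M_1,M_2,\dots$ be the children in scanning order.  Let $H_i$ be
the affine hull of the vectors $\Phi(z_a)$ with $a\in I_N$ met before the block
of $M_i$.  Take the bottom node of the block of $N$, or $o$ if $N=[r]$.  Add the
nodes strictly between it and the blocks of $M_1,\dots,M_i$.  With its root mask
reset to $[r]$, this is an exchange tree.  Its labels lie in $I_N$ and are met
before the block of $M_i$.  Its output $y$ restricts to the entries of
$M_1,\dots,M_i$, and $\Phi(y)\in H_i$ by \eqref{eq:affine}.

Read the zero--one coordinates of the entries in a fixed order, first over
$M_1$, then over $M_2$, and so on.  Write down a coordinate over $M_i$ only if,
on $H_i$, it is not an affine function of the coordinates already read.  The
decoder can recover all the others.  A coordinate that is written is also not
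such a function on the affine hull for all of $I_N$, whose dimension is less
than $|I_N|$.  So $|I_N|$ bits suffice.
\end{proof}

\subsection{Records and their probabilities}

Number the productive nodes of each mask $M$ by $1,\dots,s_M$ in an arbitrary
way.  \emph{Name} each label by its first occurrence: either the root, or a
mask, a number and a role $v$ or $w$.  The \emph{record} consists of:
\begin{enumerate}[label=(\arabic*)]
\item the numbers $s_M$ and the status of each productive node, which is
regular, exceptional of type I, II or III, or none of these;
\item for each exceptional node, the name of an earlier label with its
fingerprint, taken to be its old label in types II and III; and, if it pins a
node, the two names in \eqref{eq:pin};
\item the set $D_e$ for each regular node $e$;
\item for each productive node $e$ with mask $M$, either a flag saying that it
is the top of its block, or the name of $w_{e^-}\in I_M$;
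\item the entry code of each $N\in\F^+$.
\end{enumerate}
Items (1) and (3) determine the sets $I_N$ as sets of names.

A record imposes the following conditions on an injection from names to $[n]$.
In types I and III, $z_{v_e}$ is prescribed on $C_e$ by items (4) and (5).  In
types I and II, $z_{w_e}$ copies $z_{v_e}$ off $C_e$, and even off $D_e$ if $e$
is regular.  In type III, $z_{v_e}$ copies $z_{w_e}$ off $C_e$.  At an
exceptional node of type I, $z_{v_e}$ is prescribed on $Q$.  Finally,
\eqref{eq:pin} prescribes $z_{w_{e'}}$ on $C_e\subseteq C_{e'}$.

Consider only records that arise from some tree on some sample, and expose the
words in the scanning order of one such tree.  Each condition then prescribes
coordinates as a function of earlier words.  No coordinate is prescribed twice,
because a pinned node is not regular and is pinned only once.  The expected
number of injections satisfying the record is therefore at most $n$ times the
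product of the following factors:
\[
\begin{array}{l|l}
\text{type I, regular}&\lambda\,k^{-|C_e\setminus D_e|}\\
\text{type I, neither regular nor exceptional}&\lambda\\
\text{type I, exceptional}&n^2k^{-r-\ell}\le k^{-\ell}\\
\text{type III}&nk^{-r}\le k^{-r/2}\\
\text{type II, not large}&nk^{|C_e|-r}\le k^{-\ell/2}\\
\text{type II, pinning (including \eqref{eq:pin})}&nk^{-r}\le k^{-r/2}\\
\text{type II, with a partner}&nk^{|C_e|-r}\le k^{r/2-\ell}.
\end{array}
\]
A node in the last row and its partner contribute at most $k^{-\ell}$ together.
Hence the expectation is at most
\begin{equation}\label{eq:weight}
 n\,\lambda^{s-q}\,k^{-\ell q/2}\prod_{e\text{ regular}}k^{-|C_e\setminus D_e|}.
\end{equation}

\subsection{Summation}

A label set has at most $2s+1$ elements, so by (T1) it accounts for at most
$4^s$ outputs.  Choose one tree for each label set.  Its numberings give
$\prod_Ms_M!$ different pairs of a record and a satisfying injection.  Thus
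$\E Z(Q,\F)$ is at most the sum over records of \eqref{eq:weight} times
$4^s/\prod_Ms_M!$.

Fix items (1)--(3).  For item (4) use
$(|I_M|+1)^{s_M}/s_M!\le\eta^{-s_M}e^{\eta(|I_M|+1)}$.  For item (5) use
Lemma~\ref{lem:entry} and $\sum_Nd_N=p\le s$.  After division by the factorials,
these two items contribute at most
\[
 (3/\eta^2)^s\exp\Bigl(\sum_{N\in\F^+}\theta_N|I_N|\Bigr),
 \qquad\theta_N:=\eta+\min\{\eta d_N,1\}.
\]
Since $\sum_N\theta_N\le\eta(2p+1)\le4\eta r$, the irregular labels contribute
at most $4\eta r(6q+1)$ to the exponent.

For a regular node $e$, let $C_e=N_0\supset\dots\supset N_j=D_e$ be the chain in
$\F$.  If $i<j$, then $|N_i\setminus N_{i+1}|\ge\max\{1,d_{N_i}-1\}$, so
$\theta_{N_i}\le3\eta|N_i\setminus N_{i+1}|$.  Also $\theta_{N_j}\le2$.  The two
labels of $e$ thus contribute at most $4+6\eta|C_e\setminus D_e|$ to the
exponent.

Members of $\F$ of equal size are disjoint, so at most $u+1$ choices of $D_e$
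have $|C_e\setminus D_e|=u$.  Including the last factor of \eqref{eq:weight},
the sum over $D_e$ is at most
\[
 \exp(4)\sum_{u\ge0}(u+1)\bigl(\exp(6\eta)/k\bigr)^u
 \le\exp(4)\sum_{u\ge0}(u+1)(3/4)^u<900 .
\]

Including item (2) and its share of the irregular contribution, each exceptional
node has total factor at most
\[
 (4r^3+1)^3\exp(24\eta r)\,k^{-\ell/2}\le\exp(-\delta r/10)\le\lambda
\]
for large $r$, because $\frac12\ln2>0.24+0.1$.  For given $s$, item (1) has at
most $2^s5^s$ values.  Put $c_2=4\cdot10\cdot900\cdot3/\eta^2$.  Then
\[
 \E Z(Q,\F)\le n\exp(4\eta r)\sum_{s\ge p}(c_2\lambda)^s
 \le2n\exp(\delta r)\,(c_2\lambda)^p ,
\]
which proves Proposition~\ref{prop:count}.\qed

\end{document}
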